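# Near-linear inapproximability of the induction of defeasible logic theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnston and Governatori proved that it is NP-complete to decide whether a dataset is described by a defeasible theory with a given number of rules. We show that, in the worst case, an efficient algorithm can do little better than spend one rule on every record, even when a very small theory exists. For every $\delta\in(0,1)$ there is a constant $k$ such that it is NP-hard, under deterministic reductions, to distinguish datasets of $m$ records that are described by $k$ rules from those that need $m^{1-\delta}$ rules. Under the randomised exponential time hypothesis the lower bound rises to $m/(\log m)^{O(1)}$ rules, against an optimum of at most $(\log m)^2$, and it applies to every theory whose accuracy exceeds one half by a constant. For datasets with no undecided conclusions we give a polynomial-time algorithm with approximation ratio $O(m\sqrt{\log\log m/\log m})$. Under the same hypothesis, the best ratio for such datasets is therefore $m/(\log m)^{\Theta(1)}$. All results concern the single-step theories of the original problem, and they hold equally for decision lists.

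**Keywords:** Defeasible Logic, Machine Learning, Decision Lists, Hardness of Approximation

## 1 Introduction

A system that advises on legal or administrative decisions is useful only if its rules can be read and checked. Defeasible logic suits this purpose because it expresses a policy as defaults and exceptions. When the rules are induced from past cases, their number matters. A handful of rules may explain a body of precedents, whereas one rule for each precedent merely restates it.

Johnston and Governatori (2003) showed that the restatement is always available, and that minimising the number of rules is NP-complete. They therefore proposed a heuristic. Their theorem leaves open how close to the minimum an efficient method can come. It reduces from hitting set, which has a logarithmic approximation and is solvable in polynomial time when the optimum is bounded.

We show that the induction problem has neither property unless P = NP. For every $\delta\in(0,1)$, it is NP-hard to find a theory with fewer than $m^{1-\delta}$ rules for $m$ records, even given the promise that a constant number of rules, depending only on $\delta$, suffices (Theorem 1). Under the randomised exponential time hypothesis, we then determine the best approximation ratio up to the exponent of a logarithm, for datasets in which every case was decided (Theorems 2 and 3). The closest earlier results concern decision lists and DNF formulas, and we compare with them in Section 5.

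## 2 Defeasible Logic

We use the single-step logic of Johnston and Governatori (2003), in which premises are tested against the facts and conclusions are never used as premises. Fix a conclusion variable $a$.

A *theory* $T=(R,\succ)$ is a finite set of rules with a strict partial order, the *superiority relation*. A rule is either a *defeasible rule* $Q\Rightarrow c$ or a *defeater* $Q\rightsquigarrow c$. Here $c\in\{a,\neg a\}$, and the *antecedent* $Q$ is a set of literals over other variables. The rule *applies* to a set of facts $F$ if $Q\subseteq F$. We write $T,F\vdash c$ when

- some defeasible rule for $c$ applies, and
- every applicable rule for the complement of $c$ is weaker than some applicable defeasible rule for $c$.

For example, take the rules $\emptyset\Rightarrow\neg\mathit{refund}$, $\{\mathit{faulty}\}\Rightarrow\mathit{refund}$ and $\{\mathit{misused}\}\Rightarrow\neg\mathit{refund}$, each stronger than the one before. A refund is due exactly when *faulty* is among the facts and *misused* is not.

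A theory such as this one, with no defeaters and a total order, is a *list*. We write its rules from strongest to weakest, so that the first applicable rule gives the conclusion. Lists are the decision lists of Rivest (1987), with no bound on the length of antecedents.

**Lemma 1** *For every theory $T$ there is a list $\Lambda$, with no more rules, such that $T,F\vdash c$ implies $\Lambda,F\vdash c$ for all $F$ and all $c\in\{a,\neg a\}$.*

**Proof.** Extend $\succ$ to a total order and delete the defeaters. If $T,F\vdash c$, then some rule of $\Lambda$ applies to $F$. The first such rule cannot oppose $c$, since it would then be weaker than an applicable defeasible rule for $c$. □

## 3 Complexity of the Induction Problem

A *dataset* $D$ is a set of $m$ records $(F,c)$ with distinct sets of facts, over $n$ variables. Its encoding has length $\|D\|$. The original definition allows a record to have the undecided conclusion $?a$. We call $D$ *two-valued* if every conclusion is $a$ or $\neg a$, and *complete* if every $F$ contains exactly one literal of each variable. Our lower bounds use only complete two-valued datasets, so they also hold for the general problem.

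The *accuracy* of $T$ is the fraction of records with $T,F\vdash c$, and $T$ *describes* $D$ if its accuracy is 1. Let $\mathrm{opt}(D)$ be the least number of rules in a describing theory. A two-valued dataset is described by the *trivial list*, which consists of the $m$ rules $F\Rightarrow c$ in decreasing order of $|F|$. By Lemma 1, it suffices to prove our lower bounds for lists.

We reduce from constraint systems. A *constraint system* $\Psi$ has a set of *positions*, an alphabet $\Sigma$, and a multiset $E$ of constraints, each on $q$ positions. Its *value* is the largest fraction of constraints satisfied by an assignment of symbols to positions. Throughout, $\ell$ is the length of a 3SAT instance, padded to be sufficiently large, and $\log$ is to base 2. The first reduction uses three published results.

**Fact A** (Dinur, Fischer, Kindler, Raz & Safra 2011; see Dinur, Harsha & Kindler 2015, Theorem 1.5). *There is a constant $q$ and a polynomial-time reduction from 3SAT to constraint systems with $|\Sigma|\le 2^{O(\sqrt{\log\ell})}$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\sigma=2^{-\sqrt{\log\ell}}$.*

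**Fact B** (Zuckerman 2007). *For every $\alpha\in(0,1)$ there is a constant $K$ with the following property. Given an integer $B$, a number $\beta\in[1/B,1/4]$ and a power of two $N\ge B^K$, one can compute in time $N^{O(1)}$ maps $f_1,\dots,f_d:[N]\to[B]$, with $d\le K\log N/\log(1/\beta)$, such that*
$$\Bigl|\bigcup_t f_t(W)\Bigr|\ge\beta B\qquad\text{whenever } W\subseteq[N] \text{ and } |W|\ge N^\alpha .$$

Zuckerman's disperser has a range of size $N^{\Omega(1)}$. To obtain this form, apply his theorem with density $2\beta$ and reduce the output modulo $B$.

**Fact C** (Naor & Naor 1993). *In time polynomial in $V$ and $\ell$ one can construct a multiset $H$ of functions $[V]\to\{0,1\}$ such that, for any $g$ distinct points and any $g$ prescribed bits, at most a fraction $2^{-g}+1/\ell$ of $H$ takes those bits at those points.*

**Theorem 1** *For every $\delta\in(0,1)$ there is a constant $k$ such that the following problem is NP-hard under deterministic polynomial-time many-one reductions.*

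**Input** *A complete two-valued dataset $D$ with $m$ records and at most $m^\delta$ variables.*

**Problem** *Distinguish $\mathrm{opt}(D)\le k$ from $\mathrm{opt}(D)\ge m^{1-\delta}$.*

The proof has three steps. We first arrange that an unsatisfiable formula forces any choice of local solutions to disagree almost everywhere. We then build tests that detect this disagreement, although a true solution passes every test in one of constantly many ways. Finally we turn each test into a small cluster of records.

Let $\Psi$ come from Fact A, and repeat all its constraints equally often so that $|E|\ge\ell$. Apply Fact B with $\alpha=1/2$, $B=|E|$ and $\beta=\sqrt\sigma$, taking for $N$ the least admissible power of two $N_1\ge\ell^2$. Call each $v\in[N_1]$ a *window*. It *contains* the constraints $f_1(v),f_2(v),\dots$, of which there are $O(\sqrt{\log\ell})$, and it contains their positions. A *view* of $v$ is an assignment to these positions that satisfies these constraints. Each window has at most $V=\ell^{O(1)}$ views, which we number by elements of $[V]$.

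A *block* is a $(q+1)$-tuple of windows, and $J$ is the set of all blocks. An *option* for a block is an assignment to the positions of its windows that satisfies all their constraints. An option $o$ *shows* the view $o|_v$ on each window $v$ of the block. The total number $U$ of pairs consisting of a block and one of its options is polynomial in $\ell$.

If some block has no option, then the formula is unsatisfiable and we output a fixed negative instance. Such an instance exists by counting: for large $n$, some labelling of all $2^n$ complete sets of facts needs more than $2^n/(2n)$ rules. From now on every block has an option. Put $g=\lceil\log\ell\rceil$.

**Lemma 2** *Suppose that $\Psi$ has value at most $\sigma$, and choose one option for every block. Then all but at most a fraction $1/\ell$ of the windows are shown at least $g$ distinct views.*

**Proof.** Let $W$ be the set of windows shown fewer than $g$ views, and suppose that $|W|\ge\sqrt{N_1}$. By Fact B, the constraints contained in windows of $W$ form a set $E'$ of size at least $\sqrt\sigma\,|E|$. For each position $p$ of a constraint in $E'$, fix a window $v_p\in W$ containing $p$. Let $L_p$ be the set of symbols given to $p$ by the views shown on $v_p$. Then $1\le|L_p|<g$.

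Take $e\in E'$, with positions $p_1,\dots,p_q$, and a window $v$ containing $e$. The option chosen for the block $(v,v_{p_1},\dots,v_{p_q})$ satisfies $e$ and gives each $p_i$ a symbol of $L_{p_i}$. Hence independent uniform choices from the sets $L_p$ satisfy $e$ with probability at least $g^{-q}$. The value of $\Psi$ is then at least $\sqrt\sigma\,g^{-q}$, which exceeds $\sigma$ for large $\ell$. This contradiction gives $|W|<\sqrt{N_1}\le N_1/\ell$. □

Take $H$ from Fact C and put $\Omega=[N_1]\times H$. An element $(v,\chi)$ of $\Omega$ is a *probe*; it asks for the bit that $\chi$ gives to the view on $v$. Let $s=\lceil4/\delta\rceil$, let $K$ be the constant of Fact B for $\alpha=1/s$, and let $M$ be the least power of two with
$$M\ge\max\{(|J|+1)^s,\ U,\ |\Omega|^K\}.$$
Apply Fact B again, now with $\alpha=1/s$, $N=M^s$, $B=|\Omega|$ and $\beta=\ell^{-1/2}$. Every *seed* $z=(z_1,\dots,z_s)\in[M]^s$ receives $d$ probes $(v_t(z),\chi_t(z))$, for $t\in[d]$. Since $M$ is polynomial in $\ell$, the number $d$ is at most a constant $d_0$ that depends only on $\delta$.

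An *item* of the block $j$ is a triple $(j,o,\theta)$, where $o$ is an option for $j$ and $\theta\in\{0,1\}^d$. The vector $\theta$ is a prediction of the answers to the $d$ probes. The seed $z$ *rejects* the item if, for some $t$, the window $v=v_t(z)$ belongs to $j$ and $\chi_t(z)(o|_v)\ne\theta_t$.

**Lemma 3**

1. *Every seed rejects some item. For every seed and every block, some item of that block is not rejected.*
2. *If $\Psi$ has value 1, there are options $o_j$, one for each block, with this property: for every seed $z$ there is a $\theta$ such that $z$ rejects none of the items $(j,o_j,\theta)$.*
3. *If $\Psi$ has value at most $\sigma$, and one item is chosen from every block, then fewer than $M$ seeds reject none of the chosen items.*

**Proof.** For (1), fix a seed. An option for a block containing $v_1(z)$, together with the wrong bit $\theta_1$, gives a rejected item. Any option for any block, together with the correct bits for the probes whose windows lie in that block, gives an item that is not rejected.

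For (2), let the $o_j$ be the restrictions of one satisfying assignment. Let $\theta_t$ be the bit that $\chi_t(z)$ gives to the restriction of that assignment to $v_t(z)$.

For (3), write the chosen items as $(j,o_j,\theta^j)$. Let $X_t$ be the set of probes $(v,\chi)$ such that $\chi(o_j|_v)=\theta^j_t$ for every block $j$ containing $v$. If $v$ is shown at least $g$ views, this prescribes $\chi$ at $g$ distinct points, and so it holds for at most a fraction $2/\ell$ of $H$. Lemma 2 now gives $|X_t|\le3|\Omega|/\ell$. Therefore $X=\bigcup_tX_t$ has size at most $3d_0|\Omega|/\ell<\beta|\Omega|$. A seed that rejects none of the items has all its probes in $X$. By Fact B there are fewer than $N^{1/s}=M$ such seeds. □

**Proof of Theorem 1.** Introduce a variable $x[i,u,\tau]$ for every $i\in[s]$, $u\in[M]$ and item $\tau$. For every seed $z$ and every $b\in(J\cup\{*\})^s$, create a complete record in which
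$$x[i,u,\tau]\text{ is false}\iff u=z_i\ \text{ and }\ \bigl(z\text{ rejects }\tau,\text{ or }\tau\text{ is an item of the block }b_i\bigr).$$
The second alternative never holds when $b_i=*$. The conclusion of the record is $a$ if some $b_i=*$, and $\neg a$ otherwise. The records with seed $z$ form the *cluster* of $z$.

By Lemma 3(1), the facts of a record determine first $z$ and then $b$, so the records have distinct facts. For large $\ell$,
$$M^s\le m=M^s(|J|+1)^s\le M^{s+1},\qquad n=sMU2^d\le M^3\le m^\delta .$$
The construction takes polynomial time.

Suppose that the formula is satisfiable, and take the options $o_j$ of Lemma 3(2). Use the default $\emptyset\Rightarrow\neg a$ and, for each $i$ and $\theta$, the stronger rule
$$\{\,x[i,u,(j,o_j,\theta)] : u\in[M],\ j\in J\,\}\Rightarrow a .$$
If $b_i$ is a block $j$, then $x[i,z_i,(j,o_j,\theta)]$ is false for every $\theta$, so no rule with index $i$ applies. If $b_i=*$, then one of them applies by Lemma 3(2). The theory thus describes $D$, and it has at most $k=s2^{d_0}+1$ rules.

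Now suppose that the formula is unsatisfiable, and let a list describe $D$. The *leader* of a cluster is the first rule that applies to any of its records. Every record of the cluster to which the leader applies must have the leader's conclusion. Within a cluster, the variables with first index $i$ depend only on $b_i$. The set of vectors $b$ to which the leader applies is therefore a product $B_1\times\dots\times B_s$ of nonempty sets. We bound the number of clusters that one rule can lead.

*A rule for $\neg a$ leads at most one cluster.* If it leads the cluster of $z$, then no $B_i$ contains $*$. Replacing a block $b_i$ by $*$ only changes variables from false to true. So for each $i$ the antecedent contains a negative literal $\neg x[i,u,\tau]$. This literal can hold only in clusters with $z_i=u$. The rule therefore determines all of $z$.

*A rule for $a$ leads fewer than $sM^2$ clusters.* If it leads the cluster of $z$, then $B_i=\{*\}$ for some $i$, since otherwise it would apply to a record with conclusion $\neg a$. For every block $j$, replacing $b_i=*$ by $j$ falsifies the antecedent. So for every $j$ the antecedent contains a positive literal $x[i,z_i,\tau_j]$, where $\tau_j$ is an item of $j$. For each pair $(i,u)$ for which the antecedent contains such a family $x[i,u,\tau_j]$, $j\in J$, fix one family. The literals of the family fixed for $(i,z_i)$ all hold in a record of the cluster, so $z$ rejects none of its items. By Lemma 3(3), each of the $sM$ pairs accounts for fewer than $M$ seeds.

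All $M^s$ clusters have leaders. Hence the number of rules is at least
$$\frac{M^{s}}{sM^2}\ge M^{s-3}\ge m^{1-4/(s+1)}\ge m^{1-\delta}.\qquad\square$$

Since the datasets have few variables, the gap can also be measured against the length of the input.

**Corollary 1** *Let $\delta\in(0,1)$ and let $f$ be any function. Unless P = NP, no algorithm runs in time $\|D\|^{f(\mathrm{opt}(D))}$ and always returns a describing theory with at most $f(\mathrm{opt}(D))\,\|D\|^{1-\delta}$ rules.*

**Proof.** Use Theorem 1 with $\delta/4$. For large $m$ we have $\|D\|\le m^{1+\delta/2}$. When $\mathrm{opt}(D)\le k$, the algorithm stops within a fixed polynomial time and returns $O(m^{1-\delta/2})$ rules. Run it for that long, and accept if it returns a describing theory with fewer than $m^{1-\delta/4}$ rules. □

The argument above finds one error in a cluster, and it loses a power of $m$. A second reduction removes both limitations, at the price of a stronger hypothesis. The *randomised exponential time hypothesis* (rETH) states that, for some $\gamma>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{\gamma\nu})$. By the sparsification lemma (Impagliazzo, Paturi & Zane 2001), it excludes bounded-error algorithms with running time $2^{O(\ell^{2/3})}$.

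**Theorem 2** *Assume rETH. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2)$, no bounded-error polynomial-time algorithm distinguishes the following two kinds of complete two-valued dataset, even when $n\le m$:*

- *$\mathrm{opt}(D)\le(\log m)^2$;*
- *every theory with at most $m/(\log m)^C$ rules has accuracy at most $1/2+\varepsilon$.*

*Moreover, for every $\delta\in(0,1)$ there is a constant $k=k(\delta,\varepsilon)$ such that the same holds with the two bounds replaced by $k$ and $m^{1-\delta}$, if $n$ is unrestricted.*

We start from a different constraint system.

**Fact D** (Moshkovitz & Raz 2010, Dinur & Steurer 2014). *3SAT reduces in time $2^{O(\sqrt\ell)}$ to constraint systems with $q=2$, with $|\Sigma|\le2^{O(\sqrt\ell)}$, and with $h$ constraints, where $\ell^2\le h\le\ell^{O(1)}$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\ell^{-11}$.*

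Indeed, for any $\rho=\rho(\ell)$, Moshkovitz and Raz give projection games with soundness $\rho$, size $\ell^{1+o(1)}\mathrm{poly}(1/\rho)$ and labels of $\mathrm{poly}(1/\rho)$ bits. Take $\rho$ to be a small enough negative power of $\ell$. By Dinur and Steurer, $t$ parallel repetitions reduce the soundness to at most $(4\rho)^{t/4}$, so a constant $t$ suffices. Repeating constraints ensures $h\ge\ell^2$.

Let $\mu(p)$ be the probability that $p$ is a uniformly random position of a uniformly random constraint. A *claim* is a pair consisting of a position $p$ and a symbol, and its *weight* is $\mu(p)$. A pair of symbols that satisfies a constraint *makes* the two corresponding claims. The claims made by one global assignment have total weight 1.

**Lemma 4** *Suppose that the value is at most $\ell^{-11}$. Choose a satisfying pair for each of at least $h/\ell^2$ constraints. Then the set of claims made has weight greater than $\ell^2$.*

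**Proof.** Let $L_p$ be the set of symbols claimed at $p$, and suppose that $\sum_p\mu(p)|L_p|\le\ell^2$. By Markov's inequality, at most $h/(2\ell^2)$ constraints have two sets $L_p,L_{p'}$ of average size greater than $2\ell^4$. At least $h/(2\ell^2)$ of the chosen constraints remain, and each has $|L_p||L_{p'}|\le4\ell^8$. Independent uniform choices from the nonempty sets $L_p$ show that the value is at least $1/(8\ell^{10})>\ell^{-11}$, a contradiction. □

**Proof of Theorem 2.** We prove the bound $1/2+3\varepsilon$, which suffices after rescaling $\varepsilon$. Let $m$ be an integer with $\ell\le m\le2^{\ell^{2/3}}$, to be chosen at the end, and put
$$r=\lceil3\log m/\log\ell\rceil,\qquad s=\lceil r/\varepsilon\rceil .$$
For large $\ell$ we have $(3/\ell)^r\le m^{-2}$ and $s\le\ell$.

*The dataset.* There is a variable $x[i,\theta,e,\pi]$ for each $i\in[s]$, each $\theta\in[r]$, each constraint $e$ and each pair $\pi$ satisfying $e$. The variables with first index $i$ form *group* $i$. In this proof, *block* $(i,e)$ means the variables of group $i$ with constraint $e$. There are also $3\lceil\log m\rceil$ *tag* variables, which belong to no group. Thus $n\le2^{O(\sqrt\ell)}$.

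Generate a *background* assignment by the following independent choices.

- For each $(i,\theta)$, form a set $Z_{i,\theta}$ that contains each claim with probability equal to its weight divided by $\ell$.
- Declare each variable $x[i,\theta,e,\pi]$ *off* with probability $1/(\ell h)$, *exposed* with probability $1/\ell$, and *on* otherwise. The variable is false if it is off, or if it is exposed and one of its two claims lies in $Z_{i,\theta}$. Otherwise it is true.
- Give the tags uniform values.

To *close* a block is to make all its variables false. Choose constraints $e_1,\dots,e_s$ and a group $i^*$ uniformly and independently. Obtain $F^-$ from the background by closing all the blocks $(i,e_i)$. Obtain $F^+$ by closing all of them except $(i^*,e_{i^*})$. A *random record* is $(F^+,a)$ or $(F^-,\neg a)$, each with probability $1/2$.

The dataset consists of $m$ independent random records. Their tags are distinct with probability at least $1-1/m$. The construction takes time $2^{O(\ell^{2/3})}$, and approximating each random choice to within $2^{-\ell}$ has negligible effect.

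*Satisfiable formulas.* Let $\pi_e$ be the restriction to $e$ of a satisfying assignment. Use the default $\emptyset\Rightarrow\neg a$ and the $rs$ stronger rules $\{x[i,\theta,e,\pi_e]:e\in E\}\Rightarrow a$. None of the stronger rules applies to $F^-$.

Given $i^*$, the rule with indices $(i^*,\theta)$ fails on $F^+$ only if one of its $h$ variables is off, or one of the assignment's claims lies in $Z_{i^*,\theta}$. This has probability at most $2/\ell$, independently for the $r$ values of $\theta$. So the theory errs on a random record with probability at most $m^{-2}$. Consequently $\mathrm{opt}(D)\le rs+1$ with probability at least $1-1/m$.

For the rest of the analysis the formula is unsatisfiable. We discard rules whose antecedents contain complementary literals, since they never apply.

*Rules that seldom apply.* Call a rule *narrow* if

1. it has negative literals in fewer than $r$ groups, and
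2. in each group, it has positive literals in at most $\varepsilon h$ blocks.

We claim that a rule that is not narrow applies to a random record with probability at most $m^{-2}$.

If (1) fails, select one negative literal in each of $r$ groups. Such a literal holds only if its variable is not on or its block is closed, which has probability at most $3/\ell$. Given $i^*$ and the conclusion of the record, the groups are independent. This gives the bound $(3/\ell)^r\le m^{-2}$.

If (2) fails, select one positive literal in each of more than $\varepsilon h$ blocks of some group $i$. The rule applies only if all these variables are true in the background. The expected number of them that are exposed exceeds $\varepsilon h/\ell\ge\varepsilon\ell$. By Chernoff's bound, at least $\varepsilon h/(2\ell)\ge h/\ell^2$ of them are exposed, except with probability $e^{-\varepsilon\ell/8}$. In that case, by Lemma 4, their claims form a set of weight greater than $\ell^2$. Each of these claims must be absent from a specified set $Z_{i,\theta}$, and this has probability at most $e^{-\ell}$. Finally $e^{-\varepsilon\ell/8}+e^{-\ell}\le m^{-2}$ for large $\ell$, which proves the claim.

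*Accuracy on a random record.* Consider a list of narrow rules. Let $I(F)$ be the index of the first rule that applies to $F$, or $\infty$ if there is none.

Condition on all choices except $e_{i^*}$, which determines $F^+$. The first rule that applies to $F^+$ also applies to $F^-$, unless it has a positive literal in block $(i^*,e_{i^*})$. By (2),
$$\Pr[I(F^-)>I(F^+)]\le\varepsilon .$$
Next condition on all choices except $i^*$, which determines $F^-$. The first rule that applies to $F^-$ also applies to $F^+$, unless it has a negative literal in group $i^*$. By (1),
$$\Pr[I(F^+)>I(F^-)]\le r/s\le\varepsilon .$$
When the two indices agree, the list is right on at most one of the two records. It is therefore right on a random record with probability at most $1/2+\varepsilon$. By deleting the rules that are not narrow, we see that every list of at most $m$ rules is right with probability at most $1/2+\varepsilon+1/m$.

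*Accuracy on the dataset.* There are too many lists for a direct union bound, so we shorten their antecedents. Put $w=\lceil\ell h\ln(shm^2)\rceil$, so that $w\le\ell^2h$ for large $\ell$. A rule is *short* if it has at most $w$ literals in each block. To *shorten* a rule, keep exactly $w$ literals in each block where it has more, including a positive literal if that block has one.

A random record, taken with the choices that produced it, is *accidental* for a short rule if the rule has $w$ literals in some block and all of them hold in the background. Given the sets $Z_{i,\theta}$, the variables of the background are independent, and each literal holds with probability at most $1-1/(\ell h)$. So a record is accidental with probability at most $sh\,e^{-w/(\ell h)}\le m^{-2}$.

Suppose that a shortened rule applies to a record that is not accidental for it. Then every block in which literals were removed is closed. The shortened rule has no positive literal in such a block, and hence neither has the original rule. So the original rule also applies. The converse is immediate. Thus a list and its shortening agree on every record that is accidental for none of the shortened rules.

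Let $L=m/(\ell^5h^2)$, and fix a list of at most $L$ short rules. Consider the event that the list is right on a random record, or that the record is accidental for one of its rules. This event has probability at most $1/2+\varepsilon+2/m$. By Hoeffding's inequality, its frequency among the $m$ records exceeds $1/2+2\varepsilon+2/m$ with probability at most $e^{-2\varepsilon^2m}$.

A short rule has at most $\lambda=shw+3\lceil\log m\rceil\le2\ell^3h^2$ literals. For large $\ell$, the number of lists under consideration is therefore at most
$$(2n+2)^{(\lambda+1)L}\le e^{\ell^4h^2L}=e^{m/\ell}\le e^{\varepsilon^2m}.$$
With probability at least $1-e^{-\varepsilon^2m}$, the frequency bound holds for all of them. In that case every list of at most $L$ rules, short or not, has accuracy at most $1/2+3\varepsilon$ on $D$.

*The choice of $m$.* There is an absolute constant $A$ with $\ell^5h^2\le\ell^A$. Taking $m=2^{\lfloor\ell^{2/3}\rfloor}$ gives, for large $\ell$,
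$$n\le m,\qquad rs+1\le(\log m)^2,\qquad L\ge m/(\log m)^{2A}.$$
Taking $m=\ell^{\lceil A/\delta\rceil}$ instead makes $rs+1$ a constant and gives $L\ge m^{1-\delta}$. In either case, a polynomial-time distinguisher would decide 3SAT with bounded error in time $2^{O(\ell^{2/3})}$, contrary to rETH. □

## 4 A New Algorithm

The trivial list approximates the optimum within a factor of $m$. We now save a power of $\log m$, which shows that the logarithmic factor in the resulting hardness of approximation cannot be removed.

**Theorem 3** *A deterministic polynomial-time algorithm, given a two-valued dataset $D$ with $m\ge16$ records, returns a describing list with $O(m\sqrt{\log\log m/\log m})\cdot\mathrm{opt}(D)$ rules.*

Put $\kappa=\lfloor\sqrt{\log m/\log\log m}\rfloor$. The routine in Figure 1 receives a set $X$ of records, an integer $k\le\kappa$ and a sequence of $k\kappa$ guesses from $[k]$. It looks for at most $k$ rules that make no mistake on $X$ and settle at least $\min(\kappa,|X|)$ records.

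```
set S_1, ..., S_k to be empty
repeat
    let Λ contain, in increasing order of j, one rule for each nonempty S_j:
        (the facts common to S_j) ⇒ (the conclusion common to S_j)
    if Λ gives the wrong conclusion to some record of X
        pick the first such record
    else if Λ applies to at least min(κ, |X|) records of X
        return Λ
    else
        pick the first record of X to which no rule of Λ applies
    take the next guess j, failing if none is left
    add the picked record to S_j, failing if S_j now has both conclusions
    if |S_j| = κ
        empty S_{j+1}, ..., S_k
```

Figure 1: Prefix Search Routine

**Proof.** We first show that some sequence of guesses succeeds whenever $X$ is described by a list $Q_1\Rightarrow c_1,\dots,Q_k\Rightarrow c_k$. The *level* of a record is the index of the first of these rules that applies to it. Let each guess be the level of the picked record.

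All records in $S_j$ then have conclusion $c_j$, and their common facts include $Q_j$. So the rule built from $S_j$ applies only to records of level at most $j$. This has two consequences. First, every record in a set $S_j$ receives its correct conclusion, so the picked record is never already in a set. Second, a record that receives the wrong conclusion from the rule of $S_j$ has level less than $j$.

Suppose that $S_j$ reaches size $\kappa$, and the later sets are emptied. While $S_j$ remains full, $\Lambda$ applies to at least $\kappa$ records. Any record picked is then wrongly classified, and so has level less than $j$. The set $S_j$ is emptied only when an earlier set becomes full, and the same argument then applies to that set. Hence no set receives a record after it has been full or has been emptied. There are at most $k\kappa$ picks, and the routine returns a list.

There are at most $\kappa^{\kappa^2}\le m$ sequences of guesses, so we can try them all. For each $k\le\kappa$, start with $X=D$. Repeatedly find a list in this way, append it to the output, and remove from $X$ the records to which it applies. Abandon this value of $k$ if all sequences fail. A completed run describes $D$ with at most $k\lceil m/\kappa\rceil$ rules. Return the shortest among the completed lists and the trivial list.

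If $\mathrm{opt}(D)\le\kappa$, then by Lemma 1 the run with $k=\mathrm{opt}(D)$ is completed, and the ratio is at most $\lceil m/\kappa\rceil$. Otherwise the trivial list has ratio less than $m/\kappa$. □

**Corollary 2** *Under rETH, the best polynomial-time approximation ratio for two-valued datasets is $m/(\log m)^{\Theta(1)}$.*

**Proof.** The upper bound is Theorem 3. An algorithm with ratio $m/(\log m)^{C+2}$ would distinguish the two cases of Theorem 2. □

## 5 Comparison with Other Approaches

By Lemma 1, the induction problem on complete two-valued data is the problem of finding a shortest consistent decision list. We therefore compare with results in learning theory as well as with Johnston and Governatori (2003).

Hancock, Jiang, Li and Tromp (1996) proved that approximating the shortest decision list within some fixed polynomial factor is NP-hard. Theorem 1 raises the exponent to $1-\delta$, which is optimal up to $\delta$, and it does so with a constant optimum.

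For DNF formulas, an exponent of $1-\delta$ is known from Alekhnovich, Braverman, Feldman, Klivans and Pitassi (2008). Chalermsook, Laekhanukit and Nanongkai (2014) give another proof, which separates size $N^\delta$ from size $N^{1-\delta}$ on samples of size $N$. There the small formula grows with the input, and the lower bound does not cover lists, which may mix both conclusions. Our small theories are monotone DNF formulas with a default, and a DNF formula is a list with one extra rule. Theorem 1 therefore also strengthens these DNF bounds, replacing $N^\delta$ by a constant.

Hardness for a constant optimum goes back to Pitt and Valiant (1988). Khot and Saket (2008) showed that a two-term DNF formula is hard to learn, even weakly, by any constant number of terms. Ghoshal and Saket (2019) extended this to any function of a constant number of halfspaces, which includes lists of constant length. These results have a smaller optimum than ours, and they allow errors without assuming rETH. Their lower bounds are arbitrary constants, whereas ours are nearly the size of the dataset.

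Several of our tools have precedents.

- Amplifying a gap with dispersers follows Zuckerman (2007).
- The random choice from lists in Lemmas 2 and 4 is the standard argument for minimum label cover (Dinur & Safra 2004). Hirahara (2022) uses a weighted form of it for hardness of learning.
- Splitting labels by random bits recalls the set systems of Lund and Yannakakis (1994).
- The pairing of $F^+$ with $F^-$ is related to the almost independent distributions of Aaronson (2011).
- Removing correctly classified records in rounds is Rivest's (1987) method.

The steps specific to this paper are the combination of Lemmas 2 and 3, which obtains polynomially small error from a constant number of predictions, and the two record constructions, which prevent rules for $\neg a$ from helping.

## 6 Future Work

The constant $k$ in Theorem 1 grows as $\delta$ decreases, and we do not know whether one constant can serve for every $\delta$. We have not optimised $C$, and the exact exponent in Corollary 2 remains open. Theorem 3 does not cover undecided conclusions, for which a partial order may be more succinct than a list. Our lower bounds do not cover theories that chain rules through intermediate conclusions.

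## 7 Conclusions

For single-step theories, the NP-completeness of the induction problem extends to a nearly maximal gap. A constant number of rules cannot be efficiently distinguished from $m^{1-\delta}$ rules unless P = NP. Under rETH, the trivial list is within a polylogarithmic factor of the best worst-case ratio attainable in polynomial time. Any substantially better guarantee for an efficient induction method must therefore rely on more than the existence of a small describing theory.
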